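# Personalized Learning under Per-Client Bit Budgets: Minimax Rates and Optimal Mixing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Empirical Risk Minimization (PERM) weights the data sources of a federation by their sample sizes and their discrepancies from a target. We determine how these weights must change when the sources also have limited resources. Client $j$ holds $n_j$ examples and lies within discrepancy $\Delta_j$ of the target. It may exchange $C_j$ bits, download and upload combined, over any number of rounds. For linear prediction with convex Lipschitz losses, we prove that the minimax excess risk of every such federation is

$$\min_{\alpha}\ \sum_j\alpha_j\Big(\Delta_j+\frac1{\sqrt{\max\{n_j,C_j\}}}\Big)+\sqrt{\sum_j\frac{\alpha_j^2}{\min\{n_j,C_j\}}}\,,$$

capped at one, up to universal constants and one logarithmic factor on the term containing the maximum. That term is a bias which additional clients reduce only logarithmically. When each client holds one example, we determine the risk up to universal constants: at accuracy $\varepsilon$, a client with $C$ bits is worth $\exp(-\Theta(1/(\varepsilon^2C+\varepsilon)))$ examples. The lower bounds cover all interactive protocols. They rest on an inequality for communication protocols at complex values of the correlation between the inputs.

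## 1 Introduction

The devices in a federation differ in the data they hold and in the work they can do. Deng, Kamani, Mahdavinia and Mahdavi [1] asked how to reach the best accuracy on each local distribution while demanding little of the participants. Their proposal, PERM, gives each client its own weighted combination of all empirical losses and trains the resulting models by passing them from device to device.

The statistical side of this question is well understood when discrepancies are known. The weights should balance discrepancy against variance [2], and matching lower bounds are available [3]. The resource side is much less settled. Partial training sends each device a sub-model [4, 5], and its analyses contain residual errors that do not vanish with more training [6, 7]. Section 3.3 of [1] suggests a resource-dependent rule for the weights, but proves no guarantee for it. These results do not say whether a better algorithm could let many weak devices replace a few strong ones.

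Existing lower bounds do not settle this either. Those for distributed estimation charge clients for what they send, while listening is free [8, 9], and the resulting errors decay polynomially in the number of clients. Lower bounds for distributed optimization charge both directions, but partition the data adversarially [10]. Tyurin [11] shows that download costs limit the benefit of more workers in nonconvex optimization, for methods based on random sparsification.

Two papers on linear prediction are closest to ours. Acharya, De Sa, Foster and Sridharan [12] attain the pooled statistical rate with a number of bits per machine that is nearly linear in the *total* sample size. Their lower bounds concern $\ell_1$-bounded and sparse models, and do not show that this cost is needed in the Euclidean case. Dagan and Feldman [13] prove that exponentially many clients are needed when messages are short, but only for non-interactive protocols. This leaves the following question: *how much is a client worth to a given target, as a function of its sample size, its discrepancy and its budget?*

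We answer it for convex Lipschitz linear prediction, measuring resources by the total number of bits a client exchanges. Up to a logarithm, a client is useful at accuracy $\varepsilon$ exactly when its discrepancy is at most $\varepsilon$ and it has either $\varepsilon^{-2}$ examples or $\varepsilon^{-2}$ bits. It is then worth the smaller of its sample size and its budget (Theorem 1). Thus optimal accuracy and light participation are incompatible: to reach the pooled rate, each of many identical clients must exchange nearly as many bits as the whole federation has examples. For clients with one example we also find the exact exchange rate between budget and number of clients (Theorem 2).

## 2 Budget-Aware Personalized Risk

Features $x$ lie in the Euclidean unit ball, in any dimension. The loss $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ is bounded, and is convex and $1$-Lipschitz in its first argument. A *predictor* is a measurable function $h$ with values in $[-1,1]$. The target distribution is $\mathcal D_0$, and client $j\in[N]$ holds $n_j\ge1$ independent examples from $\mathcal D_j$. Write $\mathcal L_j(h)=\mathbb E_{\mathcal D_j}\ell(h(x),y)$. The excess risk of $h$ is

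$$\mathcal E(h)=\mathcal L_0(h)-\min_{\|w\|\le1}\mathcal L_0(\langle w,\cdot\rangle).$$

Since the learner may output any predictor, we use the discrepancy of [1] with the class of all predictors as model space.

**Definition 1 (Discrepancy).** $\operatorname{disc}(\mathcal D_j,\mathcal D_0)=\sup_h|\mathcal L_j(h)-\mathcal L_0(h)|$.

**Definition 2 (Budgeted protocol).** A server has a private link to each client. The parties have unlimited computation, private randomness and shared randomness. They exchange bits in any number of rounds, and then the server outputs a predictor. On each link, the bits exchanged so far and the shared randomness determine who speaks next, or that the conversation is over. In every execution at most $C_j\in\{1,2,\dots,\infty\}$ bits cross link $j$, counting both directions. If $C_j=\infty$, the server sees the data of client $j$.

This definition covers partial training, quantization, distillation and model shuffling. For example, a device that handles a sub-model with $s$ fixed-precision parameters on $R$ occasions exchanges $O(sR)$ bits, plus the description of any masks.

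A *profile* is a list $(n_j,C_j,\Delta_j)_{j\le N}$, known to all parties. Its minimax risk is

$$\mathcal R^*=\sup_{\text{dimension},\ \ell}\ \ \inf_{\text{protocol}}\ \ \sup_{\operatorname{disc}(\mathcal D_j,\mathcal D_0)\le\Delta_j\ \forall j}\ \mathbb E\,\mathcal E(\hat h).$$

To personalize for client $i$, take $\mathcal D_0=\mathcal D_i$ and let $C_j$ be the budget that client $j$ devotes to the model of client $i$.

Write $\wedge$ and $\vee$ for minimum and maximum. With $\alpha$ ranging over probability vectors, define

$$\Phi(\lambda)=\min_\alpha\ \sum_{j=1}^N\alpha_j\Big(\Delta_j+\frac{\lambda}{\sqrt{n_j\vee C_j}}\Big)+\sqrt{\sum_{j=1}^N\frac{\alpha_j^2}{n_j\wedge C_j}}.\tag{B-PERM}$$

Throughout, $c$ and $K$ are positive universal constants that may change between occurrences. Constants with subscripts are fixed.

**Theorem 1.** *Let $\Lambda=\log\big(e\sum_j n_j\wedge C_j\big)$. For every profile,*

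$$c\,\big(1\wedge\Phi(1/\Lambda)\big)\ \le\ \mathcal R^*\ \le\ K\,\Phi(1).$$

*The upper bound is attained with at most one visit to each client. The lower bound holds for the absolute loss with labels in $[-1,1]$, in dimension $O\big((1\wedge\Phi(1/\Lambda))^{-2}\big)$.*

The generalization bound that motivates PERM in [1] has three terms: a weighted discrepancy, a variance term, and a weighted Rademacher complexity. Here the last has worst-case order $\sum_j\alpha_j/\sqrt{n_j}$. That bound is therefore $\Phi(1)$ at $C_j=n_j$, and Theorem 1 identifies it, up to the logarithm, as the minimax risk at one bit per example. A larger budget lowers the bias of a source, and a smaller budget raises its variance.

**Corollary 1.** *Let $\Delta_j=0$, $n_j=n$ and $C_j=C$ for all $j$. If $C\ge Nn$, then $\mathcal R^*\le K/\sqrt{Nn}$. Conversely, if $\mathcal R^*\le A/\sqrt{Nn}$, then*

$$n\vee C\ \ge\ \frac{c\,Nn}{A^2\log^2(eNn)}.$$

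Indeed, uniform weights are optimal here, so $\Phi(\lambda)=\lambda/\sqrt{n\vee C}+1/\sqrt{N(n\wedge C)}$. Once $N\ge KA^2\log^2(eNn)$, the conclusion is a bound on $C$. Counting the bits that the server must learn gives only $C\gtrsim n$, which is smaller by a factor of nearly $N$.

## 3 Optimal Learning under Budgets

Our protocols use two standard tools. The first is a random projection, as in [12]. Let $\mathcal P$ be projection onto the unit ball, and let $\mathbf A$ be a shared matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries. Put $\varphi(x)=\mathcal P(\mathbf Ax)$.

The second is a sign sketch [14]. For $v$ in the unit ball of $\mathbb R^D$ and a shared $\zeta\sim\mathcal N(0,I)$, the holder of $v$ sends a random sign $s$ with $\mathbb E[s\mid\zeta]=\|v\|\operatorname{sign}\langle v,\zeta\rangle$. The *probe* $q=\sqrt{\pi/2}\,s\zeta$ satisfies $\mathbb Eq=v$ and $\mathbb Eqq^\top=(\pi/2)I$. The average $Q_k(v)$ of $k$ independent probes costs $k$ bits, and

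$$\mathbb EQ_k(v)=v,\qquad \operatorname{Cov}Q_k(v)\preceq (2/k)I.\tag{1}$$

Let $[u]$ be the point of $[-1,1]$ nearest to $u$. Extend the loss to $\mathbb R$ by $\ell(u,y)=\ell([u],y)+|u-[u]|$. The extension is convex and $1$-Lipschitz, and clipping a prediction never increases it.

### 3.1 Warmup: clients with many bits or many examples

Take $D\asymp\Phi(1)^{-2}$ and $\eta=D^{-1/2}$. Clients with $D$ examples can each train a good model alone. They share the cost of uploading: each sends a few probes of its own model, and the server averages all the probes.

Clients with $10D$ bits instead pass one model along, as in the shuffling scheme of [1].

> **Algorithm 1: Compressed relay.** The server starts from $v=0$. For each selected client $j$:
>
> 1. The server sends $\tilde v_j=Q_{4D}(v)$.
> 2. The client computes
> $$\delta_j=\arg\min_{\|\delta\|\le2}\ \eta\sum_{t=1}^{n_j}\ell(\langle\tilde v_j+\delta,\varphi(x_t)\rangle,y_t)+\tfrac12\|\delta\|^2.$$
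> 3. The client sends $\tau=\eta(\lfloor\|\delta_j\|/\eta\rfloor+1)$ and $\hat\delta_j=\tau\,Q_{4D}(\delta_j/\tau)$.
> 4. The server sets $v\leftarrow\mathcal P(v+\hat\delta_j)$ and $h_j=[\langle\tilde v_j+\hat\delta_j,\varphi(\cdot)\rangle]$.
>
> **Output:** the average of the $h_j$, with weights proportional to $n_j$.

Step 2 is a minibatch proximal step [15]. Its progress inequality has a spare term $\|\delta_j\|^2$, which pays for the quantization in step 3. This is why the upper bound in Theorem 1 has no logarithm.

### 3.2 A single algorithm for all budgets

The logarithm in Theorem 1 reflects a real effect: clients below both thresholds have a small positive worth. We compute it when each client holds one example. Define

$$\omega_j(r)=\exp\Big(-\frac1{r^2C_j+r}\Big),\qquad W(r)=\sum_{j:\ \Delta_j\le r}\omega_j(r),\qquad r^*=1\wedge\inf\{r>0:\ r^2W(r)\ge1\}.$$

The function $W$ is nondecreasing. It is the effective sample size at accuracy $r$.

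**Theorem 2.** *For every profile with $n_j=1$ for all $j$, we have $c\,r^*\le\mathcal R^*\le K\,r^*$.*

The protocol smooths the loss at a scale $\varepsilon\asymp r^*$, so that its derivative $g$ is band-limited. A weak client cannot evaluate the current prediction to accuracy $\varepsilon$. It can nevertheless estimate $g$ at that prediction without bias, at the cost of a large variance.

> **Algorithm 2: Debiased sketch descent.** Let $r=2r^*$ and start from $v=0$. For each client $j$ with $\Delta_j\le r$:
>
> 1. The server sends probes $q_1,\dots,q_\nu$ of $v$, where $\nu\sim\operatorname{Poisson}(k)$ and $k$ depends on $C_j$.
> 2. The client puts $X_t=\langle q_t,\varphi(x)\rangle$ and computes
> $$\hat G=\sum_{i\ge0}g^{(i)}(0)\,k^{-i}\,e_i(X_1,\dots,X_\nu),$$
> where $e_i$ is the $i$th elementary symmetric polynomial.
> 3. The client sends $\hat G$ and $Q_k(\varphi(x))$.
> 4. The server sets $v\leftarrow\mathcal P\big(v-\eta_j\hat G\,Q_k(\varphi(x))\big)$, with $\eta_j=\omega_j(r)/\sqrt{W(r)}$.
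>
> **Output:** $\langle\bar v,\varphi(\cdot)\rangle$, where $\bar v$ averages the queried iterates with weights proportional to $\eta_j$.

Appendix A.3 specifies the truncations and the treatment of very small budgets. Step 2 adapts the Poisson estimator of an exponential [16]. Polynomial estimates of loss derivatives were used earlier in non-interactive private learning [17, 18].

**Corollary 2.** *If $\Delta_j=0$, $n_j=1$, $C_j=C$ and $N\ge C^2\vee2$, then*

$$\mathcal R^*\asymp\frac1{\sqrt{C\log N}+\log N}.$$

To check this, call the right side $r_0$. Then $1/(4\log N)\le r_0^2C+r_0\le2/\log N$. Hence $r^2W(r)<1$ at $r=r_0/4$, while $r^2W(r)\ge r^2N^{3/4}\ge1$ at $r=Kr_0$. The case $C=1$ shows that the factor $\Lambda$ in Theorem 1 cannot be improved in general.

### 3.3 Why no protocol does better

Let $a,x$ be independent and uniform on $\{\pm1\}^d$. Alice holds $a$ and Bob holds $x$. Let $\Pi(a,x)$ be the acceptance probability of a randomized protocol that exchanges at most $B$ bits, including the announced answer. Define the polynomial

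$$G(z)=\mathbb E\Big[\Pi(a,x)\prod_{i=1}^d(1+za_ix_i)\Big].$$

For $\rho\in[-1,1]$, $G(\rho)$ is the acceptance probability on $\rho$-correlated inputs.

**Proposition 1.** *Let $\rho,\sigma$ be real with $|\rho|<1$ and $\tau:=|\sigma|/(1-|\rho|)\le1$. Then*

$$|G(\rho+i\sigma)|\le2^{B\tau^2/(1+\tau^2)}.$$

A test that observes $\rho$ through Gaussian noise of variance about $1/B$ obeys the same growth bound. So a $B$-bit conversation, however interactive, detects finer structure in $\rho$ only with exponentially small advantage.

Cauchy's estimate recovers $|G'(0)|=O(\sqrt B)$, the first-order phenomenon behind the Gap-Hamming lower bound [19, 20, 21]. We need exponentially small advantages because they are added over all clients. The proof uses Beckner's inequality [22].

Our hard instance is a median regression problem. The unknown part of the model is encoded in an oscillation of the noise density, as in lower bounds for deconvolution [23]. Even a server that knows the rest of the model cannot see this oscillation without computing residuals accurately, and Proposition 1 prevents that. A hidden sign vector with a random correlation also appears in [13].

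## 4 Discussion & Conclusion

Limited resources enter the PERM objective in two ways. They cap the sample size of a source at $C_j$, and they add $(n_j\vee C_j)^{-1/2}$ to its discrepancy. No protocol improves on the resulting weights by more than a logarithmic factor. For these problems, an error floor from weak devices is unavoidable and is not an artifact of partial training.

The results have the following limits.

- The discrepancy bounds are given, the output may be nonlinear, and the risk is the worst case over dimensions and losses. Low-dimensional problems and special losses can be easier.
- Budgets count all bits exchanged for one target model. We do not address memory limits with unlimited communication, or savings shared across targets.
- For general $n_j$, the capacity term is determined only up to the factor $\Lambda$.

## Appendix A. Proofs of the Upper Bounds

Let $w^*$ be an optimal comparator for the target, and let $v^*=\varphi(w^*)$. Put $F_j(v)=\mathbb E_{\mathcal D_j}\ell(\langle v,\varphi(x)\rangle,y)$ and $m_j=n_j\wedge C_j$. The zero predictor has excess risk at most $1$.

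### A.1 Technical Lemmas

**Lemma 1 (Projection).** *For every $j$, $\mathbb E F_j(v^*)\le\mathcal L_j(\langle w^*,\cdot\rangle)+5/\sqrt D$.*

*Proof.* For $w,x$ in the unit ball, $\langle \mathbf Aw,\mathbf Ax\rangle$ has mean $\langle w,x\rangle$ and variance at most $2/D$. Also

$$\|\varphi(x)-\mathbf Ax\|=(\|\mathbf Ax\|-1)_+\le\big|\|\mathbf Ax\|^2-\|x\|^2\big|,$$

which has second moment at most $2/D$. Now

$$\langle\varphi(w),\varphi(x)\rangle-\langle \mathbf Aw,\mathbf Ax\rangle=\langle\varphi(w),\varphi(x)-\mathbf Ax\rangle+\langle\varphi(w)-\mathbf Aw,\mathbf Ax\rangle.$$

By Cauchy–Schwarz, $\mathbb E|\langle\varphi(w),\varphi(x)\rangle-\langle w,x\rangle|\le3\sqrt{2/D}$. The loss is $1$-Lipschitz, which gives the claim. ∎

**Lemma 2 (Proximal step; cf. [15, 24]).** *Fix $\mathbf A$, $\tilde v$ and a closed ball $\mathcal B$. Let $\delta$ minimize*

$$\eta\sum_{t=1}^n\ell(\langle\tilde v+\delta,\varphi(x_t)\rangle,y_t)+\tfrac12\|\delta\|^2$$

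*over $\mathcal B$, for $n$ independent examples from $\mathcal D_j$. For every fixed $\delta'\in\mathcal B$,*

$$2\eta n\,\mathbb E[F_j(\tilde v+\delta)-F_j(\tilde v+\delta')]\le\|\delta'\|^2-\mathbb E\|\delta\|^2-\mathbb E\|\delta-\delta'\|^2+4\eta^2n.$$

*Proof.* The objective is $1$-strongly convex. This gives the inequality for the empirical risk, without the last term. Replacing one example changes the objective by a $2\eta$-Lipschitz function, so it moves $\delta$ by at most $2\eta$. Exchanging each example with an independent copy now shows that the expected gap between true and empirical risk at $\tilde v+\delta$ is at most $2\eta$. ∎

Both appendices use the probability density

$$\kappa(s)=\frac3{8\pi}\Big(\frac{\sin(s/4)}{s/4}\Big)^4.$$

It is even and entire, and has a finite first absolute moment. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|\operatorname{Re}z|\}$,

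$$\int_{\mathbb R}|\kappa(s+it)|\,ds\le Ke^{|t|}.\tag{2}$$

Let $\ell_\varepsilon(u,y)=\int\ell(u-\varepsilon s,y)\kappa(s)\,ds$. This loss is convex, $1$-Lipschitz and within $K\varepsilon$ of $\ell$. Fix $y$ and put

$$g(u)=\partial_u\ell_\varepsilon(u,y)=\int\ell'(t,y)\,\varepsilon^{-1}\kappa\big((u-t)/\varepsilon\big)\,dt.$$

Then $|g|\le1$ on $\mathbb R$, and by (2) $g$ is entire of exponential type at most $1/\varepsilon$. Bernstein's inequality [25, Chapter 11] states that such a function satisfies $|g^{(i)}|\le\varepsilon^{-i}$ on $\mathbb R$ for all $i$.

**Lemma 3 (Debiasing).** *Let $X_1,X_2,\dots$ be i.i.d. with mean $u$ and $\mathbb EX_1^2=\sigma^2\le2$. Let $\nu\sim\operatorname{Poisson}(k)$ be independent of them. Then the estimator in Algorithm 2 satisfies*

$$\mathbb E\hat G=g(u),\qquad \mathbb E\hat G^2\le\exp\big(2/(\varepsilon^2k)\big).$$

*Proof.* Let $Z(\alpha)=\prod_{t\le\nu}(1+\alpha X_t/k)$. The Poisson generating function gives

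$$\mathbb EZ(\alpha)=e^{\alpha u},\qquad \mathbb EZ(\alpha)Z(\beta)=e^{(\alpha+\beta)u}\sum_{i\ge0}\frac{(\alpha\beta\sigma^2/k)^i}{i!}.$$

The linear substitution $\alpha^i\mapsto g^{(i)}(0)$ sends $Z(\alpha)$ to $\hat G$. By Taylor's formula it sends $\alpha^ie^{\alpha u}$ to $g^{(i)}(u)$. Applying it in each variable yields $\mathbb E\hat G=g(u)$ and

$$\mathbb E\hat G^2=\sum_{i\ge0}\frac{(\sigma^2/k)^i}{i!}\,g^{(i)}(u)^2\le e^{2/(\varepsilon^2k)}.$$

All series converge absolutely, as one sees by replacing $X_t$ with $|X_t|$ and taking $\alpha=\beta=1/\varepsilon$. ∎

### A.2 Proof of the Upper Bound in Theorem 1

Write $\Phi=\Phi(1)$, let $\alpha$ attain it, and set

$$S=\{j:\Delta_j+(n_j\vee C_j)^{-1/2}\le2\Phi\}.$$

Markov's inequality gives $\sum_S\alpha_j\ge1/2$. Cauchy–Schwarz then gives $1/4\le\Phi^2\sum_Sm_j$.

Let $D=\lfloor1/(40\Phi^2)\rfloor$. If $D=0$, output zero. Otherwise $\eta=D^{-1/2}\le9\Phi$. Every $j\in S$ has $n_j\vee C_j\ge10D$, and $\sum_Sm_j\ge10D$. So one of the following two cases holds.

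**Case 1: the clients of $S$ with $C_j\ge n_j$ hold at least $D$ examples in total.** Discard examples until exactly $D$ remain, drop clients left with none, and run Algorithm 1. The number $\tau$ takes at most $2\sqrt D+1\le4^D$ values. Each client therefore exchanges at most $10D\le C_j$ bits.

Consider the visit to client $j$, and let $v^+$ be the next iterate. Apply Lemma 2 conditionally, with $\delta'=v^*-v$. By (1), the conditional mean square of $\hat\delta_j-\delta_j$ is at most $\tau^2/2\le\|\delta_j\|^2+\eta^2$. Hence

$$\mathbb E\|v^+-v^*\|^2\le\mathbb E\|\delta_j-\delta'\|^2+\mathbb E\|\delta_j\|^2+\eta^2.$$

Combining this with the lemma,

$$2\eta n_j\,\mathbb E\big[F_j(\tilde v_j+\delta_j)-F_j(v^*+\tilde v_j-v)\big]\le\mathbb E\|v-v^*\|^2-\mathbb E\|v^+-v^*\|^2+5\eta^2n_j.$$

The right sides sum to at most $6$. By (1) and $\tau\le3$,

$$\mathbb EF_j(v^*+\tilde v_j-v)\le\mathbb EF_j(v^*)+\eta,\qquad \mathbb E\mathcal L_j(h_j)\le\mathbb EF_j(\tilde v_j+\delta_j)+3\eta.$$

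Divide the sum by $2\eta D$ and use Lemma 1 to get

$$\sum_j\frac{n_j}D\,\mathbb E\big[\mathcal L_j(h_j)-\mathcal L_j(\langle w^*,\cdot\rangle)\big]\le12\eta.$$

Convexity and $\Delta_j\le2\Phi$ give $\mathbb E\mathcal E(\hat h)\le12\eta+4\Phi\le K\Phi$.

**Case 2: the clients of $S$ with $n_j>C_j$ have at least $D$ bits in total.** Reduce their budgets until these sum to $D$. Each client computes $\delta_j$ as in Lemma 2, with $D$ examples, $\tilde v=0$ and the unit ball. Taking $\delta'=v^*$ gives $\mathbb E[F_j(\delta_j)-F_j(v^*)]\le5\eta/2$. The predictor $\langle\delta_j,\varphi(\cdot)\rangle$ has values in $[-1,1]$, so its expected excess risk is at most $15\eta/2+4\Phi$.

Client $j$ sends $C_j$ probes of $\delta_j$. Given the $\delta_j$, the average $\bar v$ of all probes has mean $\sum_j(C_j/D)\delta_j$ and covariance at most $(2/D)I$. By convexity and the Lipschitz property, $[\langle\bar v,\varphi(\cdot)\rangle]$ has expected excess risk at most $9\eta+4\Phi\le K\Phi$. ∎

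### A.3 Proof of the Upper Bound in Theorem 2

Let $r=2r^*$ and $\varepsilon=1000r$. If $\varepsilon>1$, output zero. Otherwise $r^2W(r)\ge1$. Set $D=\lceil\varepsilon^{-2}\rceil$ and $k_0=\lceil1/\varepsilon\rceil$.

**A session of $15k$ bits, for $k\ge k_0$.** Put $V=e^{2/(\varepsilon^2k)}\le e^{2k}$, and draw $\nu$ from shared randomness. If $\nu>8k$, replace $\hat G$ by zero. This event has probability at most $e^{-9k}$, so by Cauchy–Schwarz the bias is at most $e^{-k}\le\varepsilon$.

Next clip $\hat G$ to $[-T,T]$ with $T=\lceil V/\varepsilon\rceil$. This adds bias at most $V/T\le\varepsilon$. Round the result without bias to an adjacent integer $\bar G$. Then $\mathbb E\bar G^2\le2V$, and $\bar G$ takes at most $3e^{3k}\le2^{6k}$ values. After padding, the session uses $8k$ bits down and $7k$ bits up.

The sketch $Q_k(\varphi(x))$ is conditionally independent of $\bar G$. Its mean squared norm is at most $1+2D/k\le V^2$. So $\hat g=\bar G\,Q_k(\varphi(x))$ estimates the gradient of $v\mapsto\ell_\varepsilon(\langle v,\varphi(x)\rangle,y)$ with bias at most $2\varepsilon$, and

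$$\mathbb E\|\hat g\|^2\le2e^{6/(\varepsilon^2k)}.$$

**Meeting the budget.** If $C_j=\infty$, use the exact gradient. If $15k_0\le C_j<\infty$, take $k=\lfloor C_j/15\rfloor$. The second moment is then at most $2e^{180/(\varepsilon^2C_j)}$.

If $C_j<15k_0$, simulate the session with $k=k_0$ using one bit. Shared randomness supplies uniform guesses for both messages. The client reports whether its reply to the first guess equals the second. If it does, and the first guess equals the server's intended message, the server uses $2^{15k_0}\hat g$. Otherwise it uses zero. The mean is unchanged, and the second moment is at most $2^{15k_0}\cdot2e^{6/\varepsilon}\le2e^{27/\varepsilon}$. In this case $\varepsilon^2C_j+\varepsilon\le31\varepsilon$.

In every case the second moment is at most

$$2\exp\big(1000/(\varepsilon^2C_j+\varepsilon)\big)\le2/\omega_j(r).$$

**Descent.** Let $F^\varepsilon_j$ be $F_j$ with the smoothed loss, and let $v_j$ be the iterate at the visit to client $j$. Expanding the squared distance to $v^*$ and using convexity gives

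$$\sum_j\eta_j\,\mathbb E[F^\varepsilon_j(v_j)-F^\varepsilon_j(v^*)]\le\frac12+\sum_j\frac{\eta_j^2}{\omega_j(r)}+4\varepsilon\sum_j\eta_j=\frac32+4\varepsilon\sum_j\eta_j.$$

Here $\sum_j\eta_j=\sqrt{W(r)}\ge1/r$. Removing the smoothing costs $K\varepsilon$, Lemma 1 costs $5\varepsilon$, and passing to the target costs $2r$. By convexity, the output has expected excess risk at most $Kr$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Technical Lemmas

**Proof of Proposition 1.** Let $T_zf(a)=\mathbb E_x f(x)\prod_i(1+za_ix_i)$. Beckner's inequality on the cube [22] states that, for $1<p\le2$ and $p'=p/(p-1)$,

$$\|T_{\pm i\sqrt{p-1}}f\|_{p'}\le\|f\|_p.$$

The case $\sigma=0$ of the proposition is trivial. By averaging, we may assume that the protocol is deterministic. Its accepting set is then a disjoint union of at most $2^B$ rectangles $R=U\times V$.

First let $\rho=0$, and put $p=1+\tau^2$. By Hölder's and Beckner's inequalities, the contribution of $R$ to $G(i\sigma)$ has modulus at most $\|1_U\|_p\|1_V\|_p=\mathbb P(R)^{1/p}$. Since $\sum_R\mathbb P(R)\le1$, concavity gives $\sum_R\mathbb P(R)^{1/p}\le2^{B(1-1/p)}$. This is the claim.

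For general $\rho$, write each factor as

$$1+(\rho+i\sigma)a_ix_i=|\rho|\big(1+\operatorname{sign}(\rho)a_ix_i\big)+(1-|\rho|)\big(1\pm i\tau a_ix_i\big).$$

Expanding the product gives a convex combination over the sets of coordinates that use the first term. On those coordinates, $a_i$ is uniform and $x_i=\operatorname{sign}(\rho)a_i$. Fixing their values leaves a $B$-bit protocol on the other coordinates, to which the case $\rho=0$ applies. ∎

**The noise.** Let $\psi(s)=\kappa(s)\sin2s$. For $b\in\{-1,0,1\}$, the function $p_b=\kappa+b\psi$ is a probability density, and $p_{-1}(s)=p_1(-s)$. Let $\Xi$ be a sum of four independent uniform variables on $[-\frac14,\frac14]$. Then $\kappa(s)=\kappa(0)\,\mathbb E\cos\Xi s$, so

$$\psi(s)=\kappa(0)\,\mathbb E\sin\big((2+\Xi)s\big),\qquad 2+\Xi\in[1,3].\tag{3}$$

Insert a factor $e^{-\delta s}$ and let $\delta\downarrow0$. This gives $\int_0^\infty\psi=\kappa(0)\,\mathbb E(2+\Xi)^{-1}>0$.

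The convex function $J(t)=\int|s-t|\,p_1(s)\,ds$ therefore has $J'(0)=-2\int_0^\infty\psi<0$. Let $\mu>0$ minimize $J$, and put $\gamma=J(0)-J(\mu)>0$. Both are universal constants, and

$$J(t)\ge J(\mu)+\gamma\qquad\text{for }t\le0.\tag{4}$$

**The instance.** Fix $0<\varepsilon\le1\wedge\mu^{-1}$, and let $M=\lfloor(\mu\varepsilon)^{-2}\rfloor\ge(\mu\varepsilon)^{-2}/2$. Draw $a\in\{\pm1\}^d$ and $b\in\{\pm1\}^M$ uniformly. Given $a$, generate a pair $(x,\theta)$ by one of two designs.

- **Design I.** The vector $x$ is uniform on $\{\pm1\}^d$, and $\theta=\langle a,x\rangle/d$.
- **Design II.** Here $d=\lceil100/(\gamma\varepsilon)^2\rceil$. The number $\theta$ has density $f(\theta)\propto e^{-\theta^2/\varepsilon}$ on $[-\frac12,\frac12]$. Given $\theta$, the signs $a_ix_i$ are independent with mean $\theta$.

Independently, draw an index $l$ uniformly from $[M]$, and then $s\sim p_{b_l}$. The feature vector is the unit vector $X=(x/\sqrt{2d},\ \mathbf e_l/\sqrt2)$.

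The label is $(\theta+\varepsilon s)/2$, clipped to $[-1,1]$ and then rounded, with error at most $\gamma\varepsilon/100$, to a grid of at most $K/\varepsilon$ points. The loss is $|u-y|$.

Call this distribution $\mathcal D_{a,b}$. It will be the target. Let $\mathcal D_{a,0}$ be the version with $s\sim p_0$. Couple the two so that they share $(x,\theta,l)$. Their labels then differ by $O(\varepsilon)$ in expectation, so

$$\operatorname{disc}(\mathcal D_{a,0},\mathcal D_{a,b})\le K_0\varepsilon.\tag{5}$$

Given the output $\hat h$ and the vector $a$, define $\hat b_l=\operatorname{sign}(2\hat h(X)-\theta)$, using the index $l$ and a fresh pair $(x,\theta)$. Ties are resolved as $+1$. Put $\mathrm{err}=M^{-1}\sum_l\mathbb P(\hat b_l\ne b_l)$.

**Lemma 4 (Reduction).** *In either design, $\mathrm{err}\ge1/4$ implies $\mathbb E\,\mathcal E(\hat h)\ge\gamma\varepsilon/20$.*

*Proof.* Clipping the labels does not change risk differences between predictors with values in $[-1,1]$. Rounding changes them by at most $\gamma\varepsilon/50$.

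With unprocessed labels, the expected risk of $\hat h$ is $\frac\varepsilon2\,\mathbb EJ\big(b_l(2\hat h(X)-\theta)/\varepsilon\big)$. By (4), this is at least $\frac\varepsilon2(J(\mu)+\gamma\,\mathrm{err})$.

The vector $w=(a/\sqrt{2d},\ \mu\varepsilon b/\sqrt2)$ has norm at most $1$. Its risk is at most $\frac\varepsilon2J(\mu)+\frac12\mathbb E|\theta-\langle a,x\rangle/d|$. The last term is zero in Design I, and at most $1/(2\sqrt d)\le\gamma\varepsilon/20$ in Design II. Finally, $\frac18-\frac1{50}-\frac1{20}\ge\frac1{20}$. ∎

Consider the following game. Alice receives $a$, Bob receives $x$ and $t=\theta+\varepsilon s$, and they run a $B$-bit protocol. Its *advantage* is the absolute difference between its acceptance probabilities under $s\sim p_{\pm1}$ and under $s\sim p_0$. For each fixed $t$, the protocol has an acceptance function $\Pi_t(a,x)$ and a polynomial $G_t$, to which Proposition 1 applies.

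**Lemma 5 (Design I).** *If $d\ge4/\varepsilon$ and $B\le d/4$, the advantage is at most $(K/\varepsilon)\exp\big(-1/(10\varepsilon^2d)\big)$.*

*Proof.* The advantage is the modulus of

$$\int\varepsilon^{-1}\,\mathbb E\big[\Pi_t(a,x)\,\psi((t-\theta)/\varepsilon)\big]\,dt.$$

Let $\xi\in[1,3]$ and $\beta=\xi/(\varepsilon d)\le3/4$. Then

$$e^{-i\xi\theta/\varepsilon}=(\cos\beta)^d\prod_{k=1}^d(1-i\tan\beta\cdot a_kx_k).$$

Proposition 1 and $\sin^2\beta\ge\frac45\beta^2$ give

$$\big|\mathbb E\,\Pi_t\,e^{-i\xi\theta/\varepsilon}\big|\le(\cos\beta)^d\,2^{B\sin^2\beta}\le e^{-d\sin^2\beta/4}\le T^{-2},\qquad T:=e^{1/(10\varepsilon^2d)}.$$

By (3), the range $|t|\le T+1$ contributes at most $2(T+1)/(\varepsilon T^2)$. Since $|\theta|\le1$, the remaining range contributes at most $\int_{|s|>T/\varepsilon}\kappa\le K\varepsilon/T$. ∎

**Lemma 6 (Design II).** *If $B=C+1$ with $C\ge1$, the advantage is at most $K\exp\big(-1/(24(\varepsilon^2C+\varepsilon))\big)$.*

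*Proof.* The advantage is the modulus of the imaginary part of

$$\int_{\mathbb R}\int_{-1/2}^{1/2}f(z)\,G_t(z)\,\varepsilon^{-1}\kappa\Big(\frac{t-z}\varepsilon\Big)e^{2i(t-z)/\varepsilon}\,dz\,dt.$$

The integrand extends to an entire function of $z$. Let $z=\rho-i\sigma$ with $|\rho|\le\frac12$ and $0\le\sigma\le\frac12$. Then $|f(z)|=f(\rho)e^{\sigma^2/\varepsilon}$, and Proposition 1 gives $|G_t(z)|\le e^{3B\sigma^2}$. By (2), the integral over $t$ of the modulus of the integrand is at most

$$Kf(\rho)\exp\big(-\sigma/\varepsilon+(3B+1/\varepsilon)\sigma^2\big).$$

Move the $z$-contour to the other three sides of the rectangle of depth $\sigma_0=1/(2(3B\varepsilon+1))$. The bottom side contributes at most $K\exp\big(-1/(4(3B\varepsilon^2+\varepsilon))\big)$. On the vertical sides the exponent is nonpositive, so they contribute at most

$$Kf(1/2)\le K\varepsilon^{-1/2}e^{-1/(4\varepsilon)}\le Ke^{-1/(8\varepsilon)}.$$

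The claim follows from $B\le2C$. ∎

### B.2 Proof of the Lower Bound in Theorem 1

Let $\Psi=1\wedge\Phi(1/\Lambda)$ and $m=\sum_jm_j\ge N$. Cauchy–Schwarz gives $\Psi\ge m^{-1/2}$. Put $\varepsilon=c_1\Psi$, where the small constant $c_1$ is chosen last. With $L=\log(e/c_1)$, we have $\log(e/\varepsilon)\le L\Lambda$.

Divide the clients into three groups.

- Client $j$ is *far* if $\Delta_j>\Psi/4$.
- It is *weak* if it is not far and $n_j\vee C_j<16/(\Lambda\Psi)^2$.
- Otherwise it is *strong*.

A strong client has $\Delta_j+1/(\Lambda\sqrt{n_j\vee C_j})\le\Psi/2$. Therefore

$$\sum_{j\text{ strong}}m_j\le4/\Psi^2,\tag{6}$$

since otherwise weights proportional to $m_j$ on the strong clients would give $\Phi(1/\Lambda)<\Psi$.

Use Design I. Far clients draw from $\mathcal D_{a,0}$ and all others from $\mathcal D_{a,b}$. By (5), this respects the profile when $c_1\le1/(4K_0)$.

**Step 1: removing the weak clients.** If there are none, take $d=1$ and skip this step. Otherwise $\Lambda\Psi<4$, so $\Lambda\varepsilon<4c_1$. Set

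$$d=\big\lfloor1/(K_1L\Lambda\varepsilon^2)\big\rfloor.$$

For any fixed $K_1$ and small enough $c_1$, we have $d\ge4/\varepsilon$ and $d\ge1/(2K_1L\Lambda\varepsilon^2)$.

Replace the examples of the weak clients, one at a time, by examples from $\mathcal D_{a,0}$. We bound the effect of one replacement, at client $j$, by the following protocol for the game.

1. The vector $b$, the index $l$ of the replaced example, and the features of the other examples of client $j$ are shared randomness. In Design I these are all independent of $a$.
2. Alice generates the labels of those other examples and sends them to Bob.
3. Bob forms the remaining example from $(x,t,l)$ and plays client $j$. Alice plays the server and every other client, generating their data from $(a,b)$.
4. Alice computes $\hat b$ and announces whether it is wrong at a fresh uniform coordinate.

The acceptance probability is $\mathrm{err}$, so the replacement changes $\mathrm{err}$ by at most the largest advantage in the game. The number of bits is

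$$B\le C_j+KL\Lambda n_j+1\le\frac{KLc_1^2}{\Lambda\varepsilon^2}.$$

This is at most $d/4$ for small $c_1$, so Lemma 5 applies. There are at most $16N/\Psi^2\le16m^2$ replacements. Together they change $\mathrm{err}$ by at most

$$16m^2\,(K/\varepsilon)\,e^{-K_1L\Lambda/10}\le Ke^{(3-K_1/10)L\Lambda}\le1/20,$$

for a large enough universal $K_1$ that does not depend on $c_1$.

**Step 2: the information held by the strong clients.** Work in the experiment after all replacements. Let $Z$ consist of $a$, the data of the far and weak clients, and all randomness of the protocol and of the decoder. Then $Z$ is independent of $b$.

Let $U$ consist of the data of the strong clients with $n_j\le C_j$, together with the transcripts on the links of the other strong clients. The estimate $\hat b$ is a function of $(Z,U)$.

The examples are independent given $(a,b)$. Each has features independent of $b$, and its label depends on $b$ only through one sign. So each example carries at most $\log2$ nats about $b$. A transcript on link $j$ has conditional entropy at most $C_j\log2$. By (6),

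$$I(b;\hat b)\le I(b;U\mid Z)\le(4\log2)/\Psi^2.$$

The coordinates of $b$ are independent, so Fano's inequality and concavity of the binary entropy $H$ give

$$I(b;\hat b)\ge M\big(\log2-H(\mathrm{err})\big)\ge2M\big(\tfrac12-\mathrm{err}\big)^2.$$

Since $M\ge1/(2\mu^2c_1^2\Psi^2)$, we get $\mathrm{err}\ge3/10$ for small $c_1$.

By Step 1, $\mathrm{err}\ge1/4$ in the original experiment. Lemma 4 gives expected excess risk at least $\gamma c_1\Psi/20$ on average over $(a,b)$, and hence for some $(a,b)$. The dimension is $d+M=O(\Psi^{-2})$. ∎

### B.3 Proof of the Lower Bound in Theorem 2

Let $r=r^*/2$, so that $W(r)<r^{-2}$. Put $\varepsilon=c_2r$, where $c_2\le\min\{1/24,1/K_0\}$ is a small constant. Use Design II. Clients with $\Delta_j>r$ draw from $\mathcal D_{a,0}$ and all others from $\mathcal D_{a,b}$. By (5), this respects the profile.

Fix $l\in[M]$. Change the clients one at a time, so that an example with index $l$ has noise law $p_0$. After all changes, $\hat b_l$ is independent of $b_l$ and is wrong with probability $1/2$.

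The change at client $j$ matters only if $\Delta_j\le r$ and its example has index $l$. The latter event has probability $1/M$. Conditionally on it, let Bob play client $j$ and let Alice play everyone else, with $b$ shared. Alice announces whether $\hat b_l\ne b_l$. This protocol uses at most $C_j+1$ bits.

Since $24(\varepsilon^2C_j+\varepsilon)\le r^2C_j+r$, Lemma 6 bounds its advantage by $K\omega_j(r)$. The same bound is trivial when $C_j=\infty$. Summing over clients,

$$\mathbb P(\hat b_l\ne b_l)\ge\frac12-\frac{KW(r)}M\ge\frac12-2K\mu^2c_2^2\ge\frac14$$

for small enough $c_2$. This holds for every $l$, so Lemma 4 gives $\mathcal R^*\ge\gamma c_2r^*/40$. ∎
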